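\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Exact Matrix Completion under Arbitrary Sampling via Learned Matrix Weights: The Time--Sample Tradeoff at Growing Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact recovery guarantees for matrix completion with learned weights assume a product sampling distribution and an incoherent matrix. In this article we drop both assumptions and ask how much computation exact recovery then requires. Let an $n\times n$ integer matrix of rank $r\ge\log n$ with $O(\log n)$-bit entries be sampled from any unknown distribution, and let $\kappa\ge5$ be fixed. We show that $nr^{\kappa}/\epsilon$ samples suffice to recover exactly all but an $\epsilon$ fraction of the entries, measured by that distribution, in time $\exp(n^{O(\log\kappa/\kappa)})$. For every rank $r=n^{o(1)}$, almost linearly many samples and time $\exp(n^{o(1)})$ suffice. The algorithm also handles real entries and bounded errors. It learns a matrix-valued weight for each row and column from a reweighted empirical distribution. We then show that the exponent is sharp, up to logarithms of $\kappa$, in two standard models of computation. For $r$ between $\log n$ and a small power of $n$, there is a sampling distribution on which polynomial estimators and sum-of-squares proofs need degree $n^{\Omega(1/(\kappa\log\kappa))}$ when given $nr^\kappa$ samples.
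\end{abstract}

\section{Introduction}
Matrix completion asks for the missing entries of a low rank matrix $\bm M$, given a small number of observed ones. For uniform sampling and an incoherent $n\times n$ matrix of rank $r$, nuclear norm minimization recovers $\bm M$ exactly \cite{CR}, and the optimal order $nr\log n$ of the sample size was recently established \cite{Hariri,Yan}. In applications, however, the sampling distribution $\bm p$ is neither uniform nor known. The weighted nuclear norm was proposed for this situation \cite{SS}. Chen, Bhojanapalli, Sanghavi and Ward \cite{CBSW} proved exact recovery with weights computed from $\bm p$. Jo \cite{Jo} showed that the weights can be learned from the empirical distribution, provided that:
\begin{itemize}
\item The distribution has product form, so that the row and column of a sample are independent.
\item The matrix is sufficiently incoherent.
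\end{itemize}
The first assumption says, for instance, that all users choose the items they rate from the same distribution.

When both $\bm p$ and $\bm M$ are arbitrary, one can only hope to recover entries that $\bm p$ is likely to produce. Two kinds of guarantees are available in this generality:
\begin{itemize}
\item Any rank-$r$ matrix that fits $\tilde O(nr/\epsilon)$ samples is correct outside a set of probability $\epsilon$, by the counting argument of \cite{SAJ}. Finding such a matrix is NP-hard (see \cite{HMRW}), and exhaustive search takes time exponential in $nr$.
\item Convex programs, including the empirically weighted nuclear norm, give approximate recovery in polynomial time \cite{FSSS}; see also \cite{FS,HKKMS}. These guarantees use at least $nr/\delta^2$ samples for accuracy $\delta$, which is exponential in the number of correct bits.
\end{itemize}
Recovery to high accuracy without incoherence is known for most rows and columns under uniform sampling \cite{KLLST}. Arbitrary sampling patterns are treated in \cite{CXY} for additive and rank-one matrices. To our knowledge, the literature contains no general algorithm that uses $n^{1+o(1)}$ samples and time $\exp(n^{0.99})$.

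Our contributions are the following:
\begin{enumerate}
\item We give an algorithm for every sampling distribution, every matrix and every rank. For $r\ge\log n$ and $nr^\kappa$ samples, it runs in time $\exp(n^{O(\log\kappa/\kappa)})$. For $r=n^{o(1)}$, it needs only $n^{1+o(1)}$ samples and time $\exp(n^{o(1)})$.
\item We construct random rank-$r$ matrices whose entries on a fixed set of $2nr^\kappa$ positions are $n^{\Omega(1/(\kappa\log\kappa))}$-wise independent signs. This gives degree lower bounds for polynomial estimators and for sum-of-squares proofs, and their exponent $\kappa^{-1+o(1)}$ matches that of the algorithm.
\end{enumerate}
The algorithm does not run in polynomial time, and the lower bounds concern these two models, not all algorithms.

The plan of passing to a subgraph with few large eigenvalues and then searching their span is due to Arora, Barak and Steurer \cite{ABS}, who also noted that hypercontractive graphs have few such eigenvalues; see also \cite{Steurer,BRS}. Those methods handle finite alphabets at constant accuracy. We combine them with a rescaling in the spirit of \cite{Forster,DV}, which solves real bilinear equations to high accuracy using only eigenvalues above $1/\mathrm{poly}(r)$. The lower bound uses a variant of the Nisan--Wigderson designs \cite{NW}.

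Section 2 states the main results. Section 3 shows how to learn from the empirical distribution, Section 4 derives the completion guarantees, and Section 5 constructs the hard sampling distribution.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm of a vector. Running times count operations on real numbers, and a symmetric eigendecomposition or matrix exponential is charged polynomial cost.

\section{Main Results}
Let $n\ge3$. We work in the following \emph{one-stage sampling model}:
\begin{itemize}
\item $\bm M\in[-1,1]^{n\times n}$ is any matrix of rank at most $r$, and $\bm p$ is any probability mass function on $[n]\times[n]$.
\item We receive $m$ i.i.d.\ samples $e=(i,j,y)$, where $(i,j)\sim\bm p$ and $|y-M_{ij}|\le\delta\le1/2$.
\end{itemize}
The algorithm knows $r$ and $\delta$. If the observations are exact, $\delta$ is an accuracy of our choosing. A parameter $\gamma\in[1/\log n,1]$ governs the tradeoff between samples and time, through the quantity
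\begin{equation}\label{Gamma}
\Gamma:=\frac1\gamma\left[\log(2r)\,\log\Big(2+\frac{\gamma\log n}{\log(2r)}\Big)+\log\frac2\gamma\right].
\end{equation}
We also fix
\[
b:=r+1,\qquad \theta:=\frac1{32b^2},\qquad \lambda:=\frac{\theta^2}{2b^2}.
\]

Let $V$ be the disjoint union of the rows and the columns. We regard each sample as an edge between its row and its column.

\begin{definition}
Let $\bm{\hat p}$ be any probability vector on the samples. For $S\subset V$, let $\hat p(S)$ be the weight of the samples with both endpoints in $S$. A nonempty set $S$ is a \emph{block} if each of its vertices lies on such a sample of positive weight.

For a block $S$, let $\E_e$ denote expectation under $\bm{\hat p}$ conditioned on these samples, and let $\pi$ be the law of a uniformly chosen endpoint of $e$. Let $\bm A$ be the random walk operator on $L^2(\pi)$, given by
\[
\ip f{\bm Ag}=\tfrac12\,\E_e\big[f(i)g(j)+f(j)g(i)\big].
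\]
We write $K(S)$ for the number of eigenvalues of $\bm A$ that are at least $\lambda$.
\end{definition}

For a product distribution $K(S)=1$. Our first lemma finds a substitute for the product form inside any empirical distribution.

\begin{lemma}\label{block}
For any $\bm{\hat p}$, a block $S$ with
\[
|S|\le(2n)^{1+\gamma}\,\hat p(S)\qquad\text{and}\qquad K(S)\le e^{C\Gamma}
\]
can be found in time $\mathrm{poly}(m,n)$, without using the observed values.
\end{lemma}

The second lemma fits the data on a block. Its proof learns a $b\times b$ weight matrix for each row and column, in place of the scalar weights of \cite{SS,CBSW,Jo}. We say that vectors $\hat u_v\in\mathbb R^r$, $v\in S$, \emph{fit} a sample $(i,j,y)$ inside $S$ if $|\ip{\hat u_i}{\hat u_j}-y|\le16r\delta$.

\begin{lemma}\label{fit}
For any $\bm{\hat p}$ and any block $S$, vectors that fit samples of total weight at least $\frac34\hat p(S)$ can be found in time
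\[
\mathrm{poly}(m,n)\exp\big((2rK(S))^C\log(1/\delta)\big).
\]
\end{lemma}

These lemmas lead to our completion guarantee.

\begin{theorem}\label{upper}
There is a deterministic algorithm, running in time $\mathrm{poly}(m,n)\exp(e^{C\Gamma}\log(1/\delta))$, whose output $\bm{\hat M}$ satisfies the following for every $\bm M$ and $\bm p$. With probability at least $1-e^{-n}$ over the samples,
\begin{equation}\label{error}
\Pr_{(i,j)\sim\bm p}\Big[|\hat M_{ij}-M_{ij}|>17r\delta\Big]\le\frac{C\,r\,n^{1+\gamma}\log^2(mn)}{m}.
\end{equation}
\end{theorem}

The right side of \eqref{error} does not depend on $\delta$, and no coherence or condition number appears. By rounding we obtain exact recovery.

\begin{corollary}\label{exact}
Let $\bm M$ be an integer matrix of rank at most $r$ with entries of absolute value at most $2^B$, where $B\ge1$. Suppose that it is observed exactly under any distribution $\bm p$, and let $\epsilon\in[1/n,1]$. For large $n$, one can achieve $\Pr_{\bm p}[\hat M_{ij}\ne M_{ij}]\le\epsilon$ with probability at least $1-e^{-n}$ in each of the following cases.
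\begin{enumerate}
\item[(a)] If $\kappa\ge5$ is fixed and $\log n\le r\le n^{1/\kappa}$: from $\lceil nr^\kappa/\epsilon\rceil$ samples, in time $\exp(Bn^{C\log\kappa/\kappa})$.
\item[(b)] If $r,B\le n^{o(1)}$: from $n^{1+o(1)}/\epsilon$ samples, in time $\exp(n^{o(1)})$.
\item[(c)] If $r$ and $\gamma$ are fixed: from $O(n^{1+\gamma}\log^2n/\epsilon)$ samples, in time $\exp(B\log^{O(1)}n)$.
\end{enumerate}
\end{corollary}

Our second theorem concerns the exponent in (a). A \emph{pseudo-expectation of degree $D$} for a system of polynomial equations is a linear functional $\pE$ on the polynomials of degree at most $D$. It must satisfy $\pE1=1$, $\pE f^2\ge0$, and $\pE fq=0$ for each equation $q=0$, whenever these expressions are defined. If one exists, the system has no sum-of-squares refutation of degree $D$.

\begin{theorem}\label{lower}
For every $\kappa\ge2$ there is $\rho>0$ such that the following holds for all large $n$ and all integers $r$ with $\log n\le r\le n^\rho$. Put $D_0:=\lfloor n^{c/(\kappa\log\kappa)}\rfloor$. There is a set $G\subset[n]\times[n]$ with $|G|\ge2nr^\kappa$ such that:
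\begin{enumerate}
\item[(i)] There is a random integer matrix of rank at most $r$, with entries of absolute value at most $n$, whose entries on $G$ are $D_0$-wise independent uniform signs.
\item[(ii)] For every $y\in\{\pm1\}^G$, the equations $\ip{u_i}{v_j}=y_{ij}$, $(i,j)\in G$, in the unknowns $u_i,v_j\in\mathbb R^r$ have a pseudo-expectation of degree $D_0$.
\end{enumerate}
\end{theorem}

\emph{Note:} Let $\bm p$ be uniform on $G$ and draw at most $nr^\kappa$ samples, so that at least half of $G$ is unobserved. By (i), a polynomial of degree less than $D_0$ in the observed values is uncorrelated with every unobserved entry of $G$. This holds even if its coefficients depend on $G$ and on the sampled positions. Its mean squared error on such an entry is therefore at least that of the zero estimator. By (ii), sum-of-squares proofs of degree $D_0$ cannot exclude either sign for any such entry. On the other hand, Corollary \ref{exact}(a) applies to these matrices with $B=\log_2n$. Thus the upper bound on the logarithm of the running time and the lower bound on the degree are both $n^{\kappa^{-1+o(1)}}$ as $\kappa\to\infty$.

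\section{Empirical Estimation}
The arguments of this section are deterministic. We use one classical inequality.

\begin{theorem}[Hoeffding's lemma \cite{Hoeffding}]\label{hoeffding}
If a random variable $Z$ takes values in $[-h,h]$, then $\log\E e^{tZ}\le t\,\E Z+t^2h^2/2$ for all real $t$.
\end{theorem}

\subsection{Proof of Lemma \ref{block}}
\begin{proof}
Start with $S=V$. We describe polynomially many \emph{test sets} $T\subset S$. Whenever a nonempty test set satisfies
\[
\hat p(T)/|T|^{1+\gamma}>\hat p(S)/|S|^{1+\gamma},
\]
we replace $S$ by $T$ and begin again. This happens at most $2n$ times. The final set has $\hat p(S)\ge(|S|/2n)^{1+\gamma}$, which gives the first inequality of the lemma.

The first test sets are the sets $S\setminus\{v\}$. If none of them is accepted, then $1-2\pi(v)\le(1-1/|S|)^{1+\gamma}\le1-1/|S|$. Hence $S$ is a block, and
\begin{equation}\label{mindeg}
\pi(v)\ge\frac1{2|S|}\ge\frac1{4n}\qquad\text{for all }v\in S.
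\end{equation}

In that case, let $\psi_1,\dots,\psi_K$ be orthonormal eigenfunctions of $\bm A$ with eigenvalues at least $\lambda$, where $K=K(S)$. Some vertex $v$ has $\sum_l\psi_l(v)^2\ge K$. Normalizing $\sum_l\psi_l(v)\psi_l$ gives a function $f_0$ with $\|f_0\|_2=1$ and $\|f_0\|_\infty\ge\sqrt K$. Inverting $\bm A$ on the span of the $\psi_l$, define $f_k:=\bm A^{-k}f_0$, so that $\|f_k\|_2\le\lambda^{-k}$.

Put $\beta:=1+\gamma/6$, and let $\ell$ be the least integer with $\beta^\ell\ge2+\gamma\log n/\log(1/\lambda)$. The remaining test sets are the unions $P\cup Q$, where $P=\{|f_k|>t\}$ and $Q=\{|f_{k+1}|>t'\}$ for some $k<\ell$ and $t,t'\ge0$.

Suppose that no test set is accepted. By \eqref{mindeg}, every test set satisfies
\[
\ip{1_T}{\bm A1_T}=\hat p(T)/\hat p(S)\le(|T|/|S|)^{1+\gamma}\le(2\pi(T))^{1+\gamma}.
\]
Let $x\ge x'$ be the two numbers $\pi(P),\pi(Q)$. Then $\ip{1_P}{\bm A1_Q}$ is at most $x'$, and also at most $16x^{1+\gamma}$. Take the geometric mean of these two bounds with weights $\alpha:=\frac{1+\gamma}{2+\gamma}$ and $1-\alpha$. This gives
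\begin{equation}\label{sets}
\ip{1_P}{\bm A1_Q}\le4\,\pi(P)^\alpha\pi(Q)^\alpha.
\end{equation}

We now pass from sets to functions. For $g\ge0$ and $\tau>1/\alpha$, Markov's inequality gives
\[
\int_0^\infty\pi(g>t)^\alpha\,dt\le\int_0^\infty\min\{1,(\|g\|_\tau/t)^{\tau\alpha}\}\,dt=\frac{\tau\alpha}{\tau\alpha-1}\|g\|_\tau .
\]
Since $1+\gamma/3\le2\alpha\le4/3$, the constant is at most $4/\gamma$ for $\tau=2$ and at most $8/\gamma$ for $\tau=2/\beta$.

Let $q\ge2$, $h=|f_k|^{q/2}$ and $g=|f_{k+1}|^{q/2}$. Jensen's inequality gives $h\le\bm Ag$. Integrating \eqref{sets} over the level sets of $h$ and $g$, we obtain
\[
\|h\|_2^2\le\ip h{\bm Ag}\le128\gamma^{-2}\,\|h\|_2\,\|g\|_{2/\beta}.
\]
Equivalently, $\|f_k\|_q\le(128\gamma^{-2})^{2/q}\|f_{k+1}\|_{q/\beta}$.

Apply this with $q=2\beta^{\ell-k}$ for $k=0,\dots,\ell-1$. The exponents $2/q$ sum to at most $6/\gamma$. Using \eqref{mindeg} once more,
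\[
\sqrt K\le\|f_0\|_\infty\le(4n)^{1/(2\beta^\ell)}\|f_0\|_{2\beta^\ell}\le(4n)^{1/(2\beta^\ell)}\,(128\gamma^{-2})^{6/\gamma}\,\lambda^{-\ell}.
\]
By the choice of $\ell$, we have $\beta^{-\ell}\log n\le\gamma^{-1}\log(1/\lambda)$ and $\ell\le C\gamma^{-1}\log(2+\gamma\log n/\log(1/\lambda))$. Since $\log(2r)\le\log(1/\lambda)\le C\log(2r)$, it follows that $\log K\le C\Gamma$.
\end{proof}

\subsection{Proof of Lemma \ref{fit}}
We first show that placing contractions on the edges of a block creates few large eigenvalues. Comparisons of this kind are known for label-extended graphs \cite{AHRS}, and the argument adapts the local-to-global correlation bound of \cite{BRS}.

\begin{lemma}\label{twist}
Let $\mathcal E$ be a Euclidean space of dimension at most $b^2$. For each sample $e$ inside a block $S$, let $T_e:\mathcal E\to\mathcal E$ be linear with norm at most $1$. Define a self-adjoint operator $\bm T$ on $L^2(\pi;\mathcal E)$ by
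\[
\ip X{\bm TX'}=\tfrac12\,\E_e\big[\ip{X_i}{T_eX'_j}+\ip{X'_i}{T_eX_j}\big].
\]
Then $\|\bm T\|\le1$, and at most $J_0:=2K(S)/\lambda$ eigenvalues of $\bm T$ have absolute value at least $\theta$.
\end{lemma}

\begin{proof}
The norm bound follows from the Cauchy--Schwarz inequality. Changing signs on the columns shows that the spectrum is symmetric. It therefore suffices to bound the number $J$ of eigenvalues that are at least $\theta$.

Take $J$ corresponding orthonormal eigenvectors, and let $\Phi_v$ be the matrix whose columns are their values at $v$. Then $\E_\pi\Phi_v^\top\Phi_v=I_J$. Put $Z_v:=\Phi_v^\top\Phi_v/\|\Phi_v\|_F$, with $Z_v=0$ if $\Phi_v=0$. Since $\|T_e\|_F\le b$,
\[
\theta J\le\E_e\ip{T_e}{\Phi_i\Phi_j^\top}\le b\,\E_e\|\Phi_i\Phi_j^\top\|_F=b\,\E_e\sqrt{\ip{Z_i}{Z_j}\|\Phi_i\|_F\|\Phi_j\|_F}\le b\sqrt{J\,\E_e\ip{Z_i}{Z_j}}.
\]
Hence $\E_e\ip{Z_i}{Z_j}\ge2\lambda J$.

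If $\|\psi\|_2=1$ and $\|Q\|_F=1$, then
\[
\E_\pi\psi(v)\ip{Z_v}Q\le\E_\pi|\psi(v)|\,\|\Phi_vQ\|_F\le\big(\E_\pi\|\Phi_vQ\|_F^2\big)^{1/2}=1.
\]
So every coefficient of $Z$ in the eigenbasis of $\bm A$ has Frobenius norm at most $1$. Also $\E_\pi\|Z_v\|_F^2\le J$. Expanding in this basis gives $\E_e\ip{Z_i}{Z_j}\le K(S)+\lambda J$, and therefore $J\le K(S)/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fit}]
\emph{The search.} Let $\bm e_0,\dots,\bm e_r$ be the standard basis of $\mathbb R^b$. For a sample $e=(i,j,y)$, put $Y_e:=\mathrm{diag}(-y,1,\dots,1)$. Then $(1,u)^\top Y_e(1,u')=\ip u{u'}-y$.

A \emph{state} is a family of weights $R_v\in\mathbb R^{b\times b}$, $v\in S$, each of determinant $1$. It defines vectors $\hat u_v\in\mathbb R^r$ and matrices $F_e$ by
\[
(1,\hat u_v):=\frac{R_vR_v^\top\bm e_0}{|R_v^\top\bm e_0|^2},\qquad F_e:=\frac{R_i^\top Y_eR_j}{\|R_i^\top Y_eR_j\|_F}.
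\]
Call $e$ \emph{bad} if $|\ip{\hat u_i}{\hat u_j}-y|>8b\delta$, and let $\mu:=\E_e1[e\text{ is bad}]$. Since $8b\le16r$, it suffices to find a state with $\mu\le1/4$.

Given a state, apply Lemma \ref{twist} to the space of symmetric $b\times b$ matrices. Take $T_eQ=F_eQF_e^\top$ for bad $e$, and $T_e=0$ otherwise. Put $\eta:=2\theta/\sqrt{J_0}$, and fix an orthonormal eigenbasis of $\bm T$. Let $H$ range over the basis vectors whose eigenvalues have absolute value at least $\theta$, together with their negatives. Each $H$ defines a \emph{child} state
\[
R_v':=R_v\exp(\eta H_v^\circ/2),
\]
where $H_v^\circ$ is the traceless part of $H_v$. There are at most $2J_0$ children. Starting from $R_v=I$, the algorithm explores this tree to depth $\lceil2\eta^{-2}\log(4b/\delta^2)\rceil+1$. This takes the stated time. We show that it meets a state with $\mu\le1/4$.

\emph{A potential.} Write $M_{ij}=\ip{u_i}{u_j}$ with $u_v\in[-1,1]^r$ for all $v\in V$. To obtain such a factorization, express every row of $\bm M$ in a basis of rows of maximal volume; by Cramer's rule the coefficients lie in $[-1,1]$.

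Let $a_v^0:=(1,u_v)$, and let $a_v^l:=a_v^0+\delta\bm e_l$ for $1\le l\le r$. These $b$ vectors have determinant $\delta^r$. Moreover, $|(a_i^l)^\top Y_ea_j^{l'}|\le4\delta$ for every sample $e$ and all $l,l'$. Define
\[
\Psi:=\E_{v\sim\pi}\ \frac1b\sum_{l=0}^r\log|R_v^{-1}a_v^l|^2.
\]
Initially $\Psi\le\log(4b)$. In every state $\Psi\ge2\log\delta$, by Hadamard's inequality. It therefore suffices to show that a state with $\mu>1/4$ has a child in which $\Psi$ is smaller by at least $\eta^2/2$.

\emph{A good child.} Let $x_v^l$ be the unit vector in the direction of $R_v^{-1}a_v^l$. For a bad sample,
\[
8b\delta<\big|(1,\hat u_i)^\top Y_e(1,\hat u_j)\big|\le\frac{\|R_i^\top Y_eR_j\|_F}{|R_i^\top\bm e_0|\,|R_j^\top\bm e_0|}.
\]
Also $1=\ip{\bm e_0}{a_v^l}\le|R_v^\top\bm e_0|\,|R_v^{-1}a_v^l|$. Combining these two bounds,
\begin{equation}\label{small}
|(x_i^l)^\top F_ex_j^{l'}|=\frac{|(a_i^l)^\top Y_ea_j^{l'}|}{\|R_i^\top Y_eR_j\|_F\,|R_i^{-1}a_i^l|\,|R_j^{-1}a_j^{l'}|}\le\frac{4\delta}{8b\delta}=\frac1{2b}.
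\end{equation}

Let $P_v:=\frac1b\sum_lx_v^l(x_v^l)^\top$, $E_v:=I/b$ and $X:=P-E$. Then $X_v$ is the traceless part of $P_v$, and each of $P,E,X$ has norm at most $1$. By \eqref{small}, $\ip P{\bm TP}\le\mu/(4b^2)$. Since $\|F_e\|_F=1$, we have $\ip E{\bm TE}=\mu/b^2$. Hence
\[
2\|\bm TX\|\ge|\ip{\bm TX}{P+E}|=\ip E{\bm TE}-\ip P{\bm TP}\ge\frac3{16b^2}=6\theta.
\]
The eigenvalues of absolute value below $\theta$ contribute at most $\theta$ to $\|\bm TX\|$. So the projection of $X$ on the remaining eigenvectors has norm at least $2\theta$. There are at most $J_0$ of these, so some child has $\ip HX\ge\eta$.

In that child, $|R_v^{-1}a_v^l|^2$ is multiplied by $x^\top\exp(-\eta H_v^\circ)x$, where $x=x_v^l$. Apply Theorem \ref{hoeffding} to the spectral measure of $H_v^\circ$ at $x$. It shows that the logarithm of this factor is at most $-\eta\,x^\top H_v^\circ x+\eta^2\|H_v\|_F^2/2$. Averaging over $l$ and $v$, the change in $\Psi$ is at most
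\[
-\eta\ip{H^\circ}P+\eta^2/2=-\eta\ip HX+\eta^2/2\le-\eta^2/2.\qedhere
\]
\end{proof}

\section{Matrix Completion Guarantees}
We now reweight the empirical distribution repeatedly, as in boosting with abstaining predictors \cite{SchS}. Two standard facts transfer the result from the samples to $\bm p$:
\begin{itemize}
\item For $N\ge N'$, a list of $N$ quadratic polynomials in $N'$ real variables takes at most $(16eN/N')^{N'}$ sign patterns in $\{-,0,+\}^N$. This is Warren's bound in the form of \cite{GJ}.
\item Suppose that a semialgebraic family of sets has at most $\Pi$ traces on any $2m$ points, and that $\epsilon m\ge8$. The probability that some member contains all of $m$ i.i.d.\ samples, yet has measure below $1-\epsilon$, is at most $2\Pi\,2^{-\epsilon m/2}$ \cite{BEHW}.
\end{itemize}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
We may assume $m\ge r$, since otherwise \eqref{error} is trivial. Give every sample weight $1$. While the total weight is at least $1$, perform the following round:
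\begin{enumerate}
\item Let $\bm{\hat p}$ be the normalized weights. Find a block $S$ by Lemma \ref{block}, and vectors on $S$ by Lemma \ref{fit}.
\item Multiply the weight of each sample inside $S$ by $2/3$ if it is fit, and by $3/2$ if it is not.
\end{enumerate}
Let $\hat M_{ij}$ be a median of the values $\ip{\hat u_i}{\hat u_j}$ over the rounds whose block contains both $i$ and $j$. If there is no such round, let $\hat M_{ij}=0$.

Since $\frac34\cdot\frac23+\frac14\cdot\frac32=\frac78$, a round multiplies the total weight by at most $1-\hat p(S)/8$. The sum of $\hat p(S)$ over all rounds is therefore at most $8\log m+1$. By Lemma \ref{block}, the sizes of the blocks sum to at most
\[
\sigma:=\lceil(2n)^{1+\gamma}(8\log m+1)\rceil.
\]
In particular there are at most $\sigma$ rounds. As $\log(2r)\le C\Gamma$, the running time is as claimed.

Call a triple $(i,j,y)$ \emph{explained} if it is fit in strictly more than half of the rounds whose block contains $i$ and $j$. An explained triple satisfies $|\hat M_{ij}-y|\le16r\delta$. At termination every sample has weight below $1$, so every sample is explained.

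Now consider all lists of nonempty vertex sets of total size at most $\sigma$, each set carrying its own vectors. Every such list defines a set of explained triples. There are at most $(5n)^\sigma$ lists of vertex sets. For each of them, the status of $2m$ given triples is determined by the signs of at most $4m\sigma$ quadratic polynomials in at most $r\sigma$ variables. Thus
\[
\Pi\le(5n)^\sigma(200m)^{r\sigma}.
\]
Take $\epsilon=Cr\sigma\log(mn)/m$ in the second fact above. With probability at least $1-e^{-n}$, the output leaves a fresh triple unexplained with probability at most $\epsilon$. Since $|y-M_{ij}|\le\delta$, this proves \eqref{error}.
\end{proof}

\subsection{Proof of Corollary \ref{exact}}
\begin{proof}
Apply Theorem \ref{upper} to $2^{-B}\bm M$ with $\delta=2^{-B}/(40r)$. Then rescale the output and round it to integers. In each case $m\le n^C$, so it remains to choose $\gamma$.

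For (a), let $n^\gamma=r^{\kappa-4}$. Since $r\ge\log n$, the right side of \eqref{error} is at most $C\epsilon r^{-3}\log^2n\le\epsilon$. Moreover,
\[
\Gamma\le\frac{\log n}{(\kappa-4)\log r}\big[\log(2r)\log(2+\kappa)+\log(2\log n)\big]\le C\,\frac{\log\kappa}\kappa\log n.
\]
For (b), let $\gamma^2=\log(2r\log n)/\log n$, which tends to $0$. Then $x:=\gamma\log n/\log(2r)\ge1/\gamma$ tends to infinity, and
\[
\frac\Gamma{\log n}=\frac{\log(2+x)}x+\frac{\log(2/\gamma)}{\gamma\log n}\longrightarrow0.
\]
For (c), formula \eqref{Gamma} gives $\Gamma=O(\log\log n)$.
\end{proof}

\section{A Hard Sampling Distribution}
We now prove Theorem \ref{lower}, with notation independent of Sections 3 and 4. Rows will be points of a hypercube, and columns will be subcubes of various types. Each point selects one entry of a secret table for each type. The row adds up all of its selected entries, and the column subtracts those that belong to the other types. The subtracted sum has low degree on the subcube, so the one remaining table entry is computed by a low rank matrix. The main work is to ensure that small sets of positions use many different table entries.

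We make no attempt to optimize constants. Let $k\ge2$ be the least integer with $k\ge10^9\kappa\log(2k)$, so that $k\le C\kappa\log\kappa$. Let $a$ be the largest integer with $4(2k)^{2a}\le r$. Put
\[
s:=ak,\qquad d:=4r^\kappa,\qquad \Lambda:=3e^{-s/20}.
\]
For large $n$ we have $a\ge\log r/(3\log(2k))$. Hence
\begin{equation}\label{Lambda}
2^{-s}\le\Lambda\le d^{-10^6},\qquad\text{and in particular}\qquad 2^s\ge d\ge\log n.
\end{equation}
Let $T$ be a set of size $6k\cdot2^{32(k+1)}$, and define
\[
\Sigma:=\mathbb Z_k^T\times[h],\qquad U:=[a]\times[k]\times\Sigma,\qquad\mathcal T:=T^a.
\]
Here $h$ is the largest integer for which $|U|\le\frac14\log_2n$. If $\rho$ is small enough in terms of $\kappa$, then $h\ge1$, and so $|U|\ge\frac18\log_2n$. The $s$ sets $\{f\}\times\{l\}\times\Sigma$ are the \emph{parts} of $U$, and the elements of $\mathcal T$ are \emph{types}.

\subsection{A Set System}
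We use the permanent inequality of Carlen, Lieb and Loss \cite{CLL}. If $(\xi_1,\dots,\xi_k)$ is a uniformly random ordering of $\mathbb Z_k$ and $\phi_1,\dots,\phi_k\ge0$, then
\begin{equation}\label{cll}
\E\prod_l\phi_l(\xi_l)\le\prod_l\big(\E\,\phi_l(\xi_l)^2\big)^{1/2}.
\end{equation}
The inequality also holds when the $\xi_l$ are independent. If it holds for two independent random vectors, then it holds for the vector of pairs, as one sees by applying it to each vector in turn.

\begin{lemma}\label{design}
There are sets $A_t\subset B_t\subset U$, $t\in\mathcal T$, such that:
\begin{enumerate}
\item[(1)] $A_t$ has exactly one element in each part, and $|A_t\cap B_{t'}|\le2a$ for $t\ne t'$.
\item[(2)] If $S\subset U$ and $|S|\ge|U|/10$, then $A_t\cap S=\emptyset$ for at most a $2e^{-s/20}$ fraction of the types.
\item[(3)] Any set of more than $2^{-s}|\mathcal T|$ types contains $6k$ types whose sets $B_t$ cover at least $7/8$ of $U$.
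\end{enumerate}
\end{lemma}

\begin{proof}
Independently for each $t\in\mathcal T$ and $f\in[a]$, draw $\sigma^1,\dots,\sigma^k\in\Sigma$ as follows. For each $x\in T$, let $(\sigma^1_x,\dots,\sigma^k_x)$ be an independent uniformly random ordering of $\mathbb Z_k$. Let the coordinates in $[h]$ be independent and uniform. Put the $k$ elements $(f,l,\sigma^l)$ in $A_t$. Finally, let
\[
B_t':=\{(f,l,\sigma)\in U:\sigma_{t_f}=0\},\qquad B_t:=A_t\cup B_t'.
\]

(1) Each ordering contains exactly one zero, so $|A_t\cap B'_{t'}|=a$. For a given $f$, the sets $A_t$ and $A_{t'}$ share an element with first coordinate $f$ with probability at most $k^{1-|T|}$. If $|A_t\cap A_{t'}|>a$, this happens for more than $a/k$ values of $f$. By the union bound, the probability that some pair violates (1) is at most $(2|T|^2k^{(1-|T|)/k})^a<1/4$.

(2) Let $S$ have densities $\nu_1,\dots,\nu_s$ in the parts. By \eqref{cll} and the remarks following it,
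\[
\Pr[A_t\cap S=\emptyset]\le\prod_l(1-\nu_l)^{1/2}\le e^{-s/20}.
\]
By Hoeffding's inequality \cite{Hoeffding}, the probability that (2) fails for some $S$ is at most $2^{|U|}\exp(-2|\mathcal T|e^{-s/10})$. This is less than $1/4$, because $|\mathcal T|\ge2^{32s}$ and $2^s\ge\log n$.

(3) Choose types from the given set one at a time. Call a coordinate $f$ of a type $t$ \emph{stale} if $t_f=t'_f$ for some previously chosen $t'$. At any of the $6k$ steps, the fraction of all types with at least $a/32$ stale coordinates is at most $2^a(6k/|T|)^{a/32}=2^{-s}$. So we can always choose a type with fewer.

At the end, at most $a/16$ coordinates $f$ have received fewer than $3k$ distinct values. For every other $f$, the sets $B'_t$ leave uncovered at most a fraction $(1-1/k)^{3k}<1/16$ of $\{f\}\times[k]\times\Sigma$.
\end{proof}

\subsection{The Observed Positions}
A \emph{subcube of type $t$} is a subcube of $\{\pm1\}^U$ whose set of free coordinates is $A_t$. The \emph{cell} of a point $\omega$ in a subcube of type $t$ is the pair $(t,\omega|_{B_t})$. Put
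\[
D:=\big\lfloor2^{|U|/(48k)}\big\rfloor,\qquad g:=\Big\lfloor\frac{\log n}{8\log d}\Big\rfloor,\qquad L:=\lfloor g/1000\rfloor.
\]
By \eqref{Lambda} and the bound $2^s\le n^{1/4}$, we have $L\ge500$ and $n\le d^{10^4L}$.

A \emph{walk} starts at a uniform point $\omega_0$ and makes $L$ steps. In step $l$ it chooses a uniform type $t_l$, and obtains $\omega_l$ from $\omega_{l-1}$ by resampling the coordinates in $A_{t_l}$. The step visits two cells: first $(t_l,\omega_{l-1}|_{B_{t_l}})$, and then $(t_l,\omega_l|_{B_{t_l}})$.

\begin{lemma}\label{walks}
Run $P$ independent walks one after another, where $2LP\le D$. The probability that at least $LP/3$ steps visit a previously visited cell is at most $4\cdot2^{LP}\Lambda^{LP/12}$.
\end{lemma}

\begin{proof}
Fix one walk and condition on the earlier walks. Let $\mathcal C$ be the set of their cells, so that $|\mathcal C|\le D$. Call a point $\omega$ \emph{heavy} if $(t,\omega|_{B_t})\in\mathcal C$ for more than $2^{-s}|\mathcal T|$ types $t$. By Lemma \ref{design}(3), a heavy point is determined on $7/8$ of $U$ by a list of $6k$ cells of $\mathcal C$. So the set $H$ of heavy points has size at most $D^{6k}2^{|U|/8}\le2^{|U|/4}$. Its uniform measure is therefore at most $2^{-3|U|/4}\le\Lambda$.

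Let $\bm W$ be the transition operator of one step. The character $\prod_{u\in S}\omega_u$ is an eigenfunction of $\bm W$, with eigenvalue $\Pr_t[A_t\cap S=\emptyset]\in[0,1]$. Let $\phi$ be supported on $H$ with $\|\phi\|_2=1$. Each squared Fourier coefficient of $\phi$ is at most $2^{-3|U|/4}$, and at most $2^{|U|/2}$ sets $S$ have $|S|<|U|/10$. By Lemma \ref{design}(2), for every $q\ge1$,
\[
\ip\phi{\bm W^q\phi}\le2^{-|U|/4}+2e^{-s/20}\le\Lambda.
\]
Thus the compression of $\bm W^q$ to $H$ has norm at most $\Lambda$. It follows that the walk lies in $H$ at $N$ prescribed distinct times with probability at most $\Lambda^N$.

If step $l$ of this walk visits an old cell, then one of four events occurs:
\begin{enumerate}
\item $\omega_{l-1}$ is heavy.
\item $\omega_l$ is heavy.
\item $\omega_{l-1}$ is not heavy and the first cell of the step is in $\mathcal C$; or $t_l\in\{t_1,\dots,t_{l-1}\}$; or $\omega_l=\omega_{l-1}$.
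\item $\omega_l$ is not heavy and the second cell of the step is in $\mathcal C$.
\end{enumerate}
Here we used $A_t\subset B_t$, which implies that the two cells of a step coincide only if $\omega_l=\omega_{l-1}$.

Given the preceding steps, the third event has probability at most $2\cdot2^{-s}+L/|\mathcal T|\le\Lambda$. The walk has the same law as its reversal. So, given $\omega_l$ and the following steps, the fourth event has probability at most $2^{-s}$. Hence each of the four events occurs at $N$ prescribed steps with probability at most $\Lambda^N$. These conditional bounds multiply over the $P$ walks.

If at least $LP/3$ steps visit an old cell, then one of the four events occurs in at least $LP/12$ steps. A union bound over the event and the set of steps completes the proof.
\end{proof}

Independently give each row $i$ a uniform point $\omega_i\in\{\pm1\}^U$. Give each column $j$ a uniform type $t_j$ and a uniform subcube $Q_j$ of that type. Whenever $\omega_i\in Q_j$, make $(i,j)$ an edge independently with probability
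\[
\zeta:=d\,2^{|U|-s}/n\le n^{-3/4}.
\]
The three \emph{variables} of an edge are its row $i$, its column $j$, and its cell $(t_j,\omega_i|_{B_{t_j}})$.

\begin{lemma}\label{expand}
With probability $1-o(1)$, this graph has a subgraph $G$ with $|G|\ge nd/2$ edges and the following property. In every set $E\subset G$ of at most $D$ edges, at least $|E|/g$ variables occur exactly once.
\end{lemma}

\begin{proof}
A fixed forest with $q$ edges is present with probability exactly $(d/n)^q$. In particular the edges are pairwise independent, so with probability $1-o(1)$ there are at least $0.9nd$ of them. The expected number of cycles of a given length $q\le g$ is at most $n^q(d/n)^{q-1}\zeta\le n^{3/8}$. Delete the edges of all such cycles, and call the result $G$. With probability $1-o(1)$ we have $|G|\ge nd/2$.

\emph{Small subgraphs have few cycles.} Consider connected subgraphs that consist of a tree on $v\le n^{1/8}$ vertices and $\beta$ further edges. There are at most $4^v$ rooted plane trees on $v$ vertices. So the expected number of such subgraphs is at most
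\[
2n(4d)^v(v^2\zeta)^\beta\le2n^{1+v/(4g)-\beta/2}.
\]
Take $\beta=\lceil6+v/(2g)\rceil$ and sum over $v$. With probability $1-o(1)$, every connected subgraph on $v\le n^{1/8}$ vertices has cycle rank less than $6+v/(2g)$.

A connected subgraph of $G$ that contains a cycle has $v>g$ vertices and at least $v$ edges. Since $D+1\le n^{1/8}$, every $E\subset G$ with $|E|\le D$ therefore has cycle rank at most $7|E|/g$.

\emph{Disjoint paths repeat few cells.} Fix an ordered list of $P$ vertex-disjoint paths, each starting at a row and having $2L$ edges, where $2LP\le D$. Conditioned on the presence of these paths, their points and types form $P$ independent walks. By Lemma \ref{walks} and \eqref{Lambda}, the expected number of such lists in the graph with at least $LP/3$ repeating steps is at most
\[
(nd^{2L})^P\cdot4\cdot2^{LP}\Lambda^{LP/12}\le4n^{-P}.
\]
So, with probability $1-o(1)$, there is no such list for any $P\ge1$.

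\emph{Conclusion.} Suppose that $E\subset G$ has $\tau\le D$ edges, and that fewer than $\tau/g$ of its variables occur exactly once. Then $E$ has fewer than $\tau/g$ leaves and at most $0.51\tau$ distinct cells.

The sum of $\deg(v)-2$ over the vertices of $E$ is at most twice its cycle rank. Therefore
\[
\sum_{\deg(v)\ge3}\deg(v)\le3\sum_{\deg(v)\ge3}(\deg(v)-2)\le45\tau/g.
\]
At most $\tau/g$ components of $E$ are cycles. Cut $E$ at every vertex whose degree is not $2$, and at one vertex of each cycle component. This divides $E$ into at most $24\tau/g$ threads.

The interior of a thread with $q$ edges contains at least $q/(2L+2)-2$ vertex-disjoint paths that start at a row and have $2L$ edges. In total we obtain $P$ disjoint paths with
\[
\tau\ge2LP\ge\tau\Big(\frac L{L+1}-\frac{96L}g\Big)\ge0.9\tau.
\]
At least $2LP-0.51\tau\ge2LP/3$ of their edges repeat an earlier cell. Hence at least $LP/3$ of their steps do, which was excluded above.
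\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Fix points, subcubes and a graph $G$ as in Lemma \ref{expand}. Then $|G|\ge2nr^\kappa$. For large $n$ and small enough $c$, we also have $D/(4g)\ge n^{1/(400k)}\ge D_0$.

(i) Assign a sign $z(\cdot)$ to every cell, and define
\[
F(\omega):=\sum_{t\in\mathcal T}z(t,\omega|_{B_t}).
\]
Let $\xi(\omega)\in\{\pm1\}^s$ list the products of the coordinates of $\omega$ over the $s$ parts. The subcube $Q_j$ has one free coordinate in each part. On $Q_j$, this coordinate equals the corresponding coordinate of $\xi$ up to a fixed sign.

By Lemma \ref{design}(1), each term of $F$ with $t\ne t_j$ agrees on $Q_j$ with a $\pm1$-valued function of at most $2a$ coordinates of $\xi$. Let $F_j(\xi)$ be the sum of these functions. It is a multilinear polynomial of degree at most $2a$, and its coefficients are linear in $z$. Define
\[
Z_{ij}:=F(\omega_i)-F_j(\xi(\omega_i))\qquad\text{for all }(i,j)\in[n]\times[n].
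\]
The entries of $\bm Z$ are integers of absolute value at most $2|\mathcal T|\le n$. Its rank is at most $1+\sum_{l\le2a}\binom sl\le2(2k)^{2a}$. For $(i,j)\in G$, the entry $Z_{ij}$ is the sign of the cell of that edge.

Now choose $z$, signs $\alpha_i,\beta_j$, and bits $\alpha_i',\beta_j'\in\{0,1\}$, all independently and uniformly. Let
\[
M_{ij}:=\alpha_i\beta_j\,Z_{ij}\,(1-2\alpha_i'\beta_j').
\]
This matrix has rank at most $4(2k)^{2a}\le r$. Let $E\subset G$ be nonempty with $|E|\le D$. By Lemma \ref{expand}, one of the independent signs occurs exactly once in $\prod_{(i,j)\in E}M_{ij}$, so this product has mean zero. Hence the entries on $G$ are $D$-wise independent uniform signs.

The factor $1-2\alpha_i'\beta_j'$ is not needed for this conclusion. Without it, however, the signs would form a linear code and Gaussian elimination would recover them. With it, they are given by the nonlinear predicate of \cite{MST}.

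(ii) We follow Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}. Treat $\alpha,\beta,z$ as $\pm1$ variables, and write $\chi_S$ for the product of a set $S$ of them. For $E\subset G$, let $\partial E$ be the set of variables that occur an odd number of times in $E$. Put $D':=D/(2g)$.

Call a set $S$ with $|S|\le D'$ \emph{derivable} if $S=\partial E$ for some $E$ with $|E|\le D$. By Lemma \ref{expand}, any such $E$ has $|E|\le D/2$, and it is therefore unique. Put $\pE\chi_S:=\prod_{e\in E}y_e$ for derivable $S$, and $\pE\chi_S:=0$ otherwise.

If $S$ and $S'$ are derivable and $|S\triangle S'|\le D'$, then $S\triangle S'$ is derivable and the values multiply. This has two consequences. First, $\pE[\chi_S\chi_{\partial\{e\}}]=y_e\,\pE\chi_S$ whenever $|S|\le D'-3$. Second, derivability of $S\triangle S'$ is an equivalence relation on the sets of size at most $D'/2$. The matrix $(\pE[\chi_S\chi_{S'}])$ vanishes between different classes. Within the class of $S_0$, its entries are $\pE[\chi_S\chi_{S_0}]\,\pE[\chi_{S'}\chi_{S_0}]$. It is therefore positive semidefinite.

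The factorization of $(\alpha_i\beta_jZ_{ij})$ found in (i) provides vectors $u_i,v_j\in\mathbb R^r$ whose coordinates are polynomials of degree at most $2$ in $\alpha,\beta,z$. For every $e=(i,j)\in G$ they satisfy $\ip{u_i}{v_j}=\chi_{\partial\{e\}}$ identically. Composing $\pE$ with this substitution gives a pseudo-expectation of degree $\lfloor D'/2\rfloor\ge D_0$ for the equations in (ii).
\end{proof}

\section{Conclusion}
We have removed the product and incoherence assumptions from exact matrix completion with empirically learned weights, with the error measured under the sampling distribution. The product form is replaced by blocks of the empirical distribution that have few large eigenvalues, and scalar weights are replaced by matrices. With $nr^\kappa$ samples, the logarithm of the running time is $n^{\kappa^{-1+o(1)}}$. The same exponent appears as a degree lower bound for polynomial estimators and sum-of-squares proofs.

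Two questions remain open. The first is whether the lower bound can be extended to all algorithms under a standard complexity assumption. The second is whether, for real matrices of fixed rank, $n^{1+\gamma}$ samples allow recovery to high accuracy in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{CR} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\bibitem{SS} R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. \emph{NIPS}, 2010.
\bibitem{CBSW} Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. \emph{J. Mach. Learn. Res.}, 16, 2015.
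\bibitem{Jo} J. Jo. Learning parameters for weighted matrix completion via empirical estimation. arXiv:1501.00192, 2015.
\bibitem{SAJ} N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. \emph{NIPS}, 2004.
\bibitem{HMRW} M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. \emph{COLT}, 2014.
\bibitem{FSSS} R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. \emph{NIPS}, 2011.
\bibitem{FS} R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. \emph{COLT}, 2011.
\bibitem{HKKMS} E. Hazan, A. T. Kalai, V. Kanade, C. Mohri and Y. J. Sun. Partial matrix completion. arXiv:2208.12063, 2022.
\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.
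\bibitem{CXY} Y. Chen, X. Xi and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980, 2024.
\bibitem{ABS} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{FOCS}, 2010.
\bibitem{Steurer} D. Steurer. Subexponential algorithms for $d$-to-1 two-prover games and for certifying almost perfect expansion. Manuscript, 2010.
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.
\bibitem{DV} J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math. Program.}, 114, 2008.
\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.}, 49, 1994.
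\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{AHRS} P. Anderson, S. B. Hopkins, A. Rajaraman and D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. Preprint, 2025.
\bibitem{SchS} R. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. \emph{Mach. Learn.}, 37, 1999.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 1995.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{CLL} E. Carlen, E. Lieb and M. Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.}, 13, 2006.
\bibitem{MST} E. Mossel, A. Shpilka and L. Trevisan. On $\varepsilon$-biased generators in $\mathrm{NC}^0$. \emph{Random Structures Algorithms}, 29, 2006.
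\bibitem{Grigoriev} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259, 2001.
\bibitem{Schoenebeck} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\end{thebibliography}

\end{document}
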